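# The critical impulse frequency for observing a nonlinear system on a compact set through a filtered generic scalar output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a nonlinear plant must be sampled, on average, for an impulsive observer to recover its state from one scalar measurement per impulse. The plant is smooth, time-invariant and confined to a compact set. Its equilibria and periodic orbits satisfy finiteness and nondegeneracy conditions. A stable linear filter may be placed between the sensor and the sampler. Let $\nu=\max\{2/T_{\min},\,\omega_{\max}/\pi\}$, where $T_{\min}$ is the shortest period of a periodic orbit and $\omega_{\max}$ is the largest imaginary part of an eigenvalue at an equilibrium. For almost every smooth sensor, every $\rho>\nu$ and every prescribed decay rate, we show that some finite-dimensional filter and impulsive observer make the error exponentially input-to-state stable with linear gain. This holds over every class of impulse-time sequences that has a positive minimum spacing and impulse frequency eventually uniformly bounded below by $\rho$. For $0<\rho\le\nu$ the statement fails for every sensor. Thus $\nu$ is an exact Nyquist frequency for irregular sampling, even when the plant is chaotic.

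## 1. Introduction

When the flow of an impulsive system is destabilizing and its jumps are stabilizing, the basic question is how frequent the jumps must be. Hespanha et al. (2008) gave a sufficient condition for input-to-state stability (ISS) in terms of a reverse average dwell time. Mancilla-Aguilar, Haimovich and Feketa (2019) introduced the broader class of sequences whose impulse frequency is eventually uniformly bounded below by a number $\rho$. They proved two-measure ISS, uniformly over suitable subsets of this class, when $\rho$ exceeds a value computed from the rates of a Lyapunov function.

That theorem requires every impulse to reduce the Lyapunov function. In state estimation and impulsive synchronization (Yang and Chua, 1997), an impulse often carries a single number, and only several impulses together reveal the state. Sufficient conditions for sampled nonlinear systems typically restrict the largest gap between samples (Karafyllis and Kravaris, 2009), or both the largest and the average gap (Heijmans et al., 2021). They do not identify the least frequency that works for all arrangements of the impulses.

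For band-limited signals, this least frequency is classical. A separated set is a set of stable sampling if its lower Beurling density exceeds the Nyquist rate, and it is not if the density is below that rate (Landau, 1967; Beurling, 1989). Our starting point is that the frequency bound of Mancilla-Aguilar et al. is exactly a bound on the lower Beurling density. We therefore ask whether a nonlinear *system* has a Nyquist rate.

The closest earlier results are of three kinds.

- For linear systems, the pathological sampling periods go back to Kalman et al. (1963). Wang et al. (2011) obtain observability under irregular sampling by counting zeros of exponential polynomials; see also Ng and Kutz (2026). Zeng et al. (2023) treat equally spaced samples of signals on which the Koopman generator is bounded. Outputs of nonlinear plants generally lack such structure.
- Embedding theorems (Takens, 1981; Aeyels, 1981; Sauer et al., 1991) cover nonlinear plants and generic sensors, but fix the sampling times before the sensor. Their irregular versions concern typical sequences of sampling intervals (Stark et al., 2003) or state-dependent intervals (Huke and Broomhead, 2007).
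- Gutman and Tsukamoto (2020) and Gutman and Jin (2020) encode certain aperiodic dynamical systems into band-limited signals. Their observables are specially constructed and merely continuous.

The contribution of this paper is an exact threshold for smooth time-invariant plants on compact sets, under Assumption 2.1 on the equilibria and periodic orbits. The sensor is given and only has to avoid a negligible set. We design a linear anti-aliasing filter and an impulsive observer, and one such pair serves all separated sequences of frequency at least $\rho$. Arbitrary decay rates are achievable in this way if and only if $\rho>\nu$. The threshold involves neither the dimension nor the expansion rates of the plant. To our knowledge, no sharp result of this kind was available for nonlinear systems. The theorem asserts existence, and gives no bound on the filter order or on the gains.

Section 2 describes the system and the stability property, and Section 3 the impulse-time sequences. Section 4 contains the main results and their proofs. Examples and conclusions follow in Sections 5 and 6.

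## 2. Basic definitions

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and its induced norm, $*$ for convolution, and $\log^+=\max\{\log,0\}$. The Fourier transform $\mathcal F\psi(s)=\int\psi(\xi)e^{-i\xi s}d\xi$ is extended to tempered distributions. The *spectrum* of a bounded function $U$ is the support of $\mathcal FU$. The letter $C$ denotes positive constants that may change from line to line.

"Almost every" refers to prevalence in the Fréchet space $C^\infty(\mathbb R^n)$ of real smooth functions. A set is *prevalent* if its complement is *shy*. We use the following facts from Hunt et al. (1992).

- A Borel set is shy if it meets every translate of some finite-dimensional subspace in a Lebesgue null set. In particular, proper closed subspaces are shy.
- Countable unions of shy sets are shy, and prevalent sets are dense.

### 2.2. The system

Let $f:\mathbb R^n\to\mathbb R^n$ be smooth, and let $X$ be a nonempty compact set that is forward invariant for $\dot x=f(x)$. Consider

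$$
\begin{aligned}
\dot x&=f(x)+w_0,\\
\dot\zeta&=A\zeta+b\,\big(g(x)+w_1\big),\\
y(t)&=c^\top\zeta(t)+w_2(t),\qquad t\in\gamma .
\end{aligned}\tag{1}
$$

Here $g\in C^\infty(\mathbb R^n)$ is the *sensor*. The real finite-dimensional triple $(A,b,c)$, with $A$ Hurwitz, is the *filter*. The input $w=(w_0,w_1,w_2)$ is measurable and locally essentially bounded. The impulse-time sequence $\gamma$ belongs to the set $\Gamma$ of strictly increasing sequences in $(0,\infty)$ without finite limit points.

An *impulsive observer* is a finite-dimensional system

$$
\dot o=F(o)\quad(t\notin\gamma),\qquad o(t)=J\big(o(t^-),y(t)\big)\quad(t\in\gamma,\ t>t_0),\tag{2}
$$

with unique forward complete solutions, where $F$ and $J$ do not depend on $\gamma$. The map $J$ may be discontinuous. The state $o$ consists of an estimate $\hat x$, initialized anywhere in $X$, and a memory, initialized at zero.

Solutions of (1) are considered only while $x$ remains in $X$. After modifying $f$ away from $X$, we may thus assume that $f$ is supported in a closed ball $\mathbb B\supset X$. We denote its flow by $\phi_t$, $t\in\mathbb R$, and fix a Lipschitz constant $\Lambda\ge1$ of $f$. A *closed orbit* is an equilibrium or a nonconstant periodic orbit. The period of an orbit always means its least period.

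**Assumption 2.1.**

a) $X$ contains finitely many equilibria, all in its interior. For each $L>0$, it contains finitely many periodic orbits of period at most $L$.

b) At each equilibrium $x\in X$, the complex eigenspaces of $Df(x)$ are one-dimensional. The same holds for $D\phi_T(x)$ whenever $x\in X$ has period $T$.

Apart from the location of the equilibria, this holds whenever the closed orbits in $X$ are hyperbolic with simple eigenvalues. Hyperbolicity is not required, however, and nothing is assumed about the other orbits.

Let $T_{\min}$ be the smallest period of a periodic orbit in $X$, or $\infty$ if there is none. Let $\omega_{\max}$ be the largest imaginary part of an eigenvalue of $Df$ at an equilibrium in $X$, or $0$ if there is none. The *Nyquist frequency* of the plant is

$$
\nu:=\max\Big\{\frac2{T_{\min}},\ \frac{\omega_{\max}}\pi\Big\}.\tag{3}
$$

### 2.3. Input-to-state stability (ISS)

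Let $\|w_I\|_\gamma$ be the larger of $\operatorname{ess\,sup}_I|w|$ and $\sup_{\gamma\cap I}|w|$. Given a Lipschitz map $\Psi$ from $X$ to the state space of the filter, we use the two measures

$$
h=|x-\hat x|,\qquad h^o=|x-\hat x|+|\zeta-\Psi(x)|.
$$

In our construction, $\Psi$ is the steady-state response of the filter. The second term of $h^o$ then measures the filter transient.

**Definition 2.2.** The error is *exponentially ISS with rate $\alpha>0$ over $\mathcal S\subset\Gamma$* if there is $C$ such that

$$
h(t)\le Ce^{-\alpha(t-t_0)}h^o(t_0)+C\|w_{(t_0,t]}\|_\gamma\tag{4}
$$

for all $t\ge t_0\ge0$, all $\gamma\in\mathcal S$, all inputs, and all solutions of (1)–(2) with initial time $t_0$ and $x([t_0,t])\subset X$.

## 3. Classes of impulse-time sequences

Let $n^\gamma_{(s,t]}=\#(\gamma\cap(s,t])$. Following Mancilla-Aguilar et al. (2019), we write $\gamma\in\underline{\mathcal S}(\rho)$ if for every $\varepsilon>0$ there is $T$ such that

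$$
n^\gamma_{(s,s+t]}\ge(\rho-\varepsilon)t\qquad\forall t\ge T,\ \forall s\ge0.\tag{5}
$$

Equivalently, the lower Beurling density $\liminf_{t\to\infty}\inf_{s\ge0}n^\gamma_{(s,s+t]}/t$ is at least $\rho$. A set $\mathcal S$ is a *uniform subset* of $\underline{\mathcal S}(\rho)$ if, for each $\varepsilon$, one $T$ serves all $\gamma\in\mathcal S$.

We call $\mathcal S$ *separated* if there is $\delta>0$ such that consecutive impulses of every $\gamma\in\mathcal S$ are at least $\delta$ apart. In that case

$$
t-t_0\ge\tfrac{\delta}{1+\delta}\big(t-t_0+n^\gamma_{(t_0,t]}-1\big).
$$

Hence (4) implies a *strong* $(h^o,h)$-ISS estimate, in which the bound also decays with the number of impulses.

**Example 3.1.** Fix $j\in\mathbb N$ and $0<\delta<1/\rho$. Repeat, with period $j/\rho$, a burst of $j$ impulses spaced $\delta$ apart. This sequence forms a separated uniform subset of $\underline{\mathcal S}(\rho)$, and it has gaps longer than $j(1/\rho-\delta)$. So no bound on the gaps is common to all the classes considered. ∘

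**Lemma 3.2.** *Let $\mathcal S$ be a uniform subset of $\underline{\mathcal S}(\rho)$, and let $N>0$ and $K\in\mathbb N$ satisfy $K-1<\rho N$. Then there is $T>0$ such that, for all $\gamma\in\mathcal S$ and $s\ge0$, some interval $(s',s'+N]\subset(s,s+T]$ contains at least $K$ impulses.*

**Proof.** Choose $\varepsilon$ with $(\rho-\varepsilon)N>K-1$, and an integer $j$ such that (5) holds with $T=jN$. Then $(s,s+T]$ contains more than $j(K-1)$ impulses. Divide it into $j$ intervals of length $N$. ∎

## 4. ISS above the Nyquist frequency

We state the main results in Section 4.1. In Section 4.2 we reduce them to a bound on the number of zeros of filtered output differences. The remaining proofs are in Section 4.3.

### 4.1. Main results

**Theorem 4.1.** *Let Assumption 2.1 hold. There is a prevalent set $\mathcal G\subset C^\infty(\mathbb R^n)$ such that, for every sensor $g\in\mathcal G$ and every $\rho>0$, the following are equivalent.*

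*a) $\rho>\nu$.*

*b) For every $\alpha>0$ there exist a filter, a Lipschitz map $\Psi$ and an impulsive observer such that the error is exponentially ISS with rate $\alpha$ over every separated uniform subset of $\underline{\mathcal S}(\rho)$.*

The filter and the observer depend on the plant, $g$, $\rho$ and $\alpha$. Only the constant $C$ in (4) depends on the class of sequences. The necessity of a) holds for every sensor, in the following more precise form.

**Theorem 4.2.** *Consider any sensor, filter, Lipschitz map $\Psi$ and impulsive observer.*

*a) Suppose that $X$ contains a periodic orbit of period $T$. Then there is a sequence $\gamma$ with constant spacing $T/2$ for which the error of some solution with $w=0$ does not tend to zero.*

*b) Suppose that $\sigma+i\omega$, with $\omega>0$, is an eigenvalue of $Df$ at an equilibrium interior to $X$. Then there is a separated $\gamma\in\underline{\mathcal S}(\omega/\pi)$ such that exponential ISS with rate $\alpha$ over $\{\gamma\}$ forces $\alpha\le-\sigma$.*

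Consequently, if the maximum in (3) is attained by a periodic orbit or by an eigenvalue with $\sigma\ge0$, then "for every $\alpha>0$" in Theorem 4.1 can be replaced by "for some $\alpha>0$".

The two obstructions in Theorem 4.2 are essentially those of Sauer et al. (1991) and Kalman et al. (1963). The main content of Theorem 4.1 is that irregular sampling of a nonlinear plant creates no further obstruction that a linear filter cannot remove.

### 4.2. Proof technique

We treat pairs of distinct states and tangent vectors together, using the compact set

$$
Z=\{z=(x,x',v)\in X\times X\times\mathbb R^n:\ |v|=1,\ x'-x=|x'-x|v\}.
$$

For $z\in Z$ and $s\in\mathbb R$, define

$$
d_z(s)=\int_0^1D\phi_s\big(x+r(x'-x)\big)v\,dr,\qquad
u^g_z(s)=\int_0^1D(g\circ\phi_s)\big(x+r(x'-x)\big)v\,dr,
$$

and $W_z=|d_z|$. If $x\ne x'$, then

$$
d_z(s)=\frac{\phi_sx'-\phi_sx}{|x'-x|},\qquad u_z^g(s)=\frac{g(\phi_sx')-g(\phi_sx)}{|x'-x|}.
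$$

If $x=x'$, they are the state and output of the variational equation. In both cases,

$$
W_z(0)=1,\qquad |(\log W_z)'|\le\Lambda,\qquad |u^g_z|\le W_z\max_{\mathbb B}|Dg|.\tag{6}
$$

One would like to apply an ideal low-pass filter and then Beurling's theorem. There are two obstacles. The filter might erase the difference between two trajectories. Moreover, $u_z^g$ can grow exponentially, whereas no nonzero band-limited kernel decays exponentially. The next result overcomes both.

**Proposition 4.3.** *Let Assumption 2.1 hold. There is a prevalent set $\mathcal G$ with the following property. For all $g\in\mathcal G$ and $\rho>\nu$, there exist $H_0,N>0$, $K\in\mathbb N$ with $K-1<\rho N$, and a kernel $k_0$ equal to a Gaussian times a finite sum of cosines, such that for every $z\in Z$ the function $k_0*u^g_z$ has fewer than $K$ zeros in $[H_0,H_0+N]$, counted with multiplicity.*

Because multiplicities are counted, this property survives approximation of $k_0$ by a causal finite-dimensional filter. The result is a sampling inequality.

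**Proposition 4.4.** *Let $g,\rho,N,K$ be as in Proposition 4.3, and let $\alpha>0$. There exist $H,C>0$, a filter with $|e^{At}|\le e^{-\alpha t}$ for $t\ge0$, and a $C^1$ map $\Psi$ on $\mathbb R^n$ with $D\Psi\,f=A\Psi+bg$, such that*

$$
|x-x'|\le C\delta^{1-K}\max_{1\le j\le K}\big|c^\top\Psi(\phi_{t_j}x)-c^\top\Psi(\phi_{t_j}x')\big|\tag{7}
$$

*for all $x,x'\in X$, all $0<\delta\le1$, and all $t_1,\dots,t_K\in[H,H+N]$ with $t_{j+1}-t_j\ge\delta$.*

The map $\Psi$ is the one used in Kazantzis–Kravaris/Luenberger observers (Andrieu and Praly, 2006). The observer below inverts a window of samples, as in Moraal and Grizzle (1995), but does so only when the window is dense enough.

**Proof of Theorem 4.1.** b) ⇒ a). Suppose that $0<\rho\le\nu$. Apply Theorem 4.2 to an orbit or eigenvalue attaining (3). It gives a separated $\gamma\in\underline{\mathcal S}(\nu)\subset\underline{\mathcal S}(\rho)$ for which (4) fails when $\alpha$ is large, with the required size of $\alpha$ independent of the filter and observer. Since $\{\gamma\}$ is a uniform subset, b) fails.

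a) ⇒ b). Take the objects of Proposition 4.4. The memory of the observer consists of the clock $t-t_0$ and a shift register holding the last $K$ samples with their clock readings.

Call an impulse at time $t$ *active* if $t\ge t_0+H+N$ and the last $K$ impulse times $t_1<\dots<t_K=t$ lie in $[t-N,t]$. At an active impulse, put $r=t-H-N$, let $\bar x$ be the lexicographically least minimizer over $X$ of

$$
\mathcal R(\bar x)=\max_j\big|y(t_j)-c^\top\Psi(\phi_{t_j-r}\bar x)\big|,
$$

and set $\hat x(t)=\phi_{H+N}\bar x$. Other impulses leave $\hat x$ unchanged, and $\dot{\hat x}=f(\hat x)$ between impulses. This is a system of the form (2).

Fix a separated uniform subset $\mathcal S$ of $\underline{\mathcal S}(\rho)$, and abbreviate $\|w\|=\|w_{(t_0,t]}\|_\gamma$. The transient $\tilde\zeta=\zeta-\Psi(x)$ satisfies

$$
\dot{\tilde\zeta}=A\tilde\zeta+bw_1-D\Psi(x)w_0.
$$

Hence $|\tilde\zeta(s)|\le e^{-\alpha(s-t_0)}h^o(t_0)+C\|w\|$ on $[t_0,t]$.

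At an active impulse, Gronwall's inequality gives $|x(t_j)-\phi_{t_j-r}x(r)|\le C\|w\|$. Therefore

$$
\mathcal R(\bar x)\le\mathcal R(x(r))\le Ce^{-\alpha(t-t_0)}h^o(t_0)+C\|w\|.
$$

Since $t_j-r\in[H,H+N]$, inequality (7) gives a bound of the same form for $|\bar x-x(r)|$. A further use of Gronwall's inequality yields (4) at active impulses.

Let $T$ be given by Lemma 3.2. For every $t\ge t_0$, the interval $[t-T-H-N,t]$ contains a time $s$ that is either $t_0$ or an active impulse, with no active impulse in $(s,t]$. Then $h(t)\le C(h(s)+\|w\|)$, and (4) follows. ∎

### 4.3. Remaining proofs

We first show that, for almost every sensor, all the signals $u_z^g$ have detectable content in a prescribed set of frequencies.

For $p=(z,\lambda)\in P:=Z\times[-\Lambda,\Lambda]$ and $N\in\mathbb N\cup\{\infty\}$, with $1/\infty=0$, put

$$
U^g_{N,p}(s)=u^g_z(s)e^{-\lambda s-s^2/(2N)},\qquad
Y_N=\{p\in P:\ W_z(s)e^{-\lambda s-s^2/(2N)}\le1\ \ \forall s\in\mathbb R\}.
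$$

The compact sets $Y_N$ decrease to $Y_\infty$. By (6), $|U^g_{N,p}|\le\max_{\mathbb B}|Dg|$ when $p\in Y_N$. For complex-valued $\psi\in C_c^\infty(\mathbb R)$, define

$$
\ell_{N,p}(\psi,g)=\int\mathcal F\psi(s)\,U^g_{N,p}(s)\,ds=\langle\mathcal FU^g_{N,p},\psi\rangle .
$$

Dominated convergence gives

$$
N_j\to\infty,\quad p_j\in Y_{N_j},\quad p_j\to p
\quad\Longrightarrow\quad\ell_{N_j,p_j}(\psi,g)\to\ell_{\infty,p}(\psi,g).\tag{8}
$$

We say that $p=(x,x',v,\lambda)$ is *of closed type* if both $x$ and $x'$ lie on closed orbits.

Near a point $x$ with $f(x)\ne0$ we use flow-box coordinates $(q_1,q_2)$ centered at $x$, with $|q_1|<s_0$ and $f=\partial/\partial q_1$. For $|s|<s_0$, the vector $D\phi_s(x)v$ has constant components in these coordinates. We denote them by $(v_\parallel,v_\perp)$.

**Lemma 4.5.** *Let Assumption 2.1 hold. There is a prevalent set $\mathcal G_0$ with the following property. For every nonempty open interval $I\subset(0,\infty)$ there is a finite set $\Omega=-\Omega\subset[-\pi\nu,\pi\nu]$ such that the spectrum of $U^g_{\infty,p}$ meets $I\cup\Omega$, for all $g\in\mathcal G_0$ and all $p\in Y_\infty$ of closed type.*

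**Proof.** Consider the following continuous linear functionals of $g$, associated with closed orbits in $X$:

1. the difference of the time averages of $g$ over two distinct closed orbits;
2. $\int_0^Tg(\phi_sx)e^{-2\pi iks/T}ds$, where $x$ has period $T$ and $k\ge1$;
3. $Dg(x)v$, where $x$ is an equilibrium and $v$ is an eigenvector of $Df(x)$;
4. $\int_0^Te^{-\mu s}Dg(\phi_sx)D\phi_s(x)v\,ds$, where $x$ has period $T$, $D\phi_T(x)v=e^{\mu T}v\neq0$ and $\operatorname{Im}\mu>0$.

By Assumption 2.1, up to nonzero factors there are only countably many of them.

Those of types 1–3 are clearly nonzero. In type 4, if $v$ is a multiple of $f(x)$, integration by parts gives a nonzero multiple of a functional of type 2. Otherwise $v_\perp\ne0$. Choose a flow box that meets the orbit only in its axis, and take $g=\chi_1(q_1)\chi_2(q_2)$ supported in the box, with $\chi_2(0)=0$. The functional then equals $D\chi_2(0)v_\perp\int\chi_1(s)e^{-\mu s}ds$, which can be made nonzero.

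Let $\mathcal G_0$ be the prevalent set on which none of these functionals vanishes. Take $g\in\mathcal G_0$ and $p\in Y_\infty$ of closed type, and write $U=U^g_{\infty,p}$. If $x\ne x'$, then $W_z$ is bounded away from zero, so $\lambda=0$. There are four cases.

- *The points $x,x'$ lie on different orbits.* Then $U$ is a difference of periodic functions with different means. Its spectrum contains $0$.
- *The point $x$ has period $T$, and $x'=\phi_rx$ with $0<r<T$.* For $k\ge1$, the $k$-th Fourier coefficient of $U$ is a nonzero multiple of $e^{2\pi ikr/T}-1$. So the spectrum contains $2\pi/T$, and at least one of any two consecutive positive multiples of $2\pi/T$.
- *The point $x=x'$ is an equilibrium.* Since $e^{-\lambda s}e^{sDf(x)}v$ is bounded on $\mathbb R$, the vector $v$ is a sum of eigenvectors with distinct eigenvalues $\lambda+i\omega_j$. By type 3, the spectrum contains every $\omega_j$.
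- *The point $x=x'$ has period $T$.* Since $e^{-\lambda kT}D\phi_T(x)^kv$ is bounded for $k\in\mathbb Z$, the vector $v$ is a sum of eigenvectors with eigenvalues $e^{(\lambda+i\theta_j)T}$, for distinct $\theta_j\in(0,2\pi/T]$. Thus $U=\sum_je^{i\theta_js}\Pi_j(s)$ with smooth $T$-periodic $\Pi_j$. By type 4, the spectrum contains $\theta_j+2\pi k/T$ for every $k\ge0$.

Choose $L$ such that $4\pi/L$ is less than the length of $I$. In the second and fourth cases, the spectrum meets $I$ if $T>L$. Let $\Omega$ consist of $0$, the imaginary parts of the eigenvalues at equilibria, and the numbers $\pm2\pi/T$ and $\pm\theta_j$ arising from orbits with $T\le L$. This set is finite and lies in $[-\pi\nu,\pi\nu]$. ∎

For the remaining points, a spectral gap imposes infinitely many independent conditions on the sensor.

**Lemma 4.6.** *Let $p\in Y_\infty$ not be of closed type, and let $I$ be a nonempty open interval. Then the real bilinear form $\operatorname{Re}\ell_{\infty,p}$ on $C_c^\infty(I;\mathbb C)\times C^\infty(\mathbb R^n)$ has infinite rank.*

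**Proof.** Write $\ell=\ell_{\infty,p}$ and $U^g=U^g_{\infty,p}$. Note that $\operatorname{Im}\ell(\psi,g)=-\operatorname{Re}\ell(i\psi,g)$.

*Case 1: $x\ne x'$ and $\lambda\ne0$.* We take $\lambda>0$; the other sign follows by reflection. Both $U^g$ and $u^g_z=e^{\lambda s}U^g$ are bounded. Hence

$$
\int U^g(s)e^{-i(\xi+i\eta)s}ds
$$

is holomorphic in the strip $0<\eta<\lambda$. As $\eta\downarrow0$, it is $O(1/\eta)$ and converges to $\mathcal FU^g$ in the sense of distributions.

A holomorphic function with such growth, whose distributional boundary value vanishes on an interval, is identically zero (Hörmander, 1990, Theorem 3.1.15). Therefore $\operatorname{Re}\ell(\cdot,g)=0$ implies $u_z^g\equiv0$.

The sensors with $u^g_z\equiv0$ form a subspace of infinite codimension. Indeed, one of the two points, say $x$, is not an equilibrium. We can prescribe $g$ at any finite number of points of a short orbit arc through $x$, while keeping $g=0$ near $x'$. This settles Case 1.

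In the other two cases we show that $\ell(\psi,\cdot)=0$ implies $\psi=0$, which also gives infinite rank.

*Case 2: $x\ne x'$ and $\lambda=0$.* If $\ell(\psi,\cdot)=0$, the finite complex measure $\mathcal F\psi(s)\,ds$ has the same image under $s\mapsto\phi_sx$ as under $s\mapsto\phi_sx'$. At least one of these maps is injective.

If the orbits are disjoint, both images vanish, and hence $\mathcal F\psi=0$. If $x'=\phi_rx$, then $\mathcal F\psi$ is $r$-periodic with $r\neq0$. Since it tends to zero at infinity, it vanishes.

*Case 3: $x=x'$.* Now $s\mapsto\phi_sx$ is injective, so $\phi_sx$ lies on the axis of a flow box at $x$ only for $|s|<s_0$. Let $\chi_1\in C_c^\infty(-s_0,s_0)$ be arbitrary, let $\chi_2$ be smooth and compactly supported, and let $r\downarrow0$.

If $v_\perp\ne0$, take

$$
g_r=r\chi_1(q_1)\chi_2(q_2/r),\qquad\chi_2(0)=0,\quad D\chi_2(0)v_\perp=1.
$$

The derivatives $Dg_r$ are uniformly bounded, and $u_z^{g_r}\to\chi_1$ pointwise on $\mathbb R$.

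If $v_\perp=0$, then $d_z(s)=v_\parallel f(\phi_sx)$ for all $s$. Take

$$
g_r=\chi_1(q_1)\chi_2(q_2/r),\qquad\chi_2(0)=1.
$$

Then $u_z^{g_r}(s)=v_\parallel\,\partial_{q_1}g_r(\phi_sx)\to v_\parallel\chi_1'(s)$ pointwise. Moreover $|u_z^{g_r}|\le CW_z$, because $|f|$ is bounded below on the supports.

In both situations the functions $U^{g_r}$ are uniformly bounded. If $\ell(\psi,\cdot)=0$, dominated convergence shows that $e^{-\lambda s}\mathcal F\psi(s)$ is constant on $(-s_0,s_0)$. It is entire, so it is constant on $\mathbb R$. Since $\mathcal F\psi$ tends to zero at both ends, the constant is zero. ∎

The next lemma makes these facts uniform. Its covering argument is modeled on that of Sauer et al. (1991).

**Lemma 4.7.** *Let Assumption 2.1 hold. There is a prevalent set $\mathcal G\subset\mathcal G_0$ with the following property. Let $g\in\mathcal G$, let $I$ and $\Omega$ be as in Lemma 4.5, let $O\supset I\cup\Omega$ be open, and let $\eta>0$. Then for all large $N\in\mathbb N$ and every $p\in Y_N$, there is $\xi\in O$ with*

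$$
|\mathcal FU^g_{N,p}(\xi)|\ge e^{-\eta N}.\tag{9}
$$

**Proof.** The first and second variational equations give $|D\phi_s|+|D^2\phi_s|\le Ce^{2\Lambda|s|}$. Hence $z\mapsto u^g_z(s)$ is Lipschitz with constant $C\|g\|_{C^2(\mathbb B)}e^{2\Lambda|s|}$. Consequently, if $\|\psi\|_{L^1}\le1$, the map $p\mapsto\ell_{N,p}(\psi,g)$ is Lipschitz on $P$ with constant at most

$$
C\|g\|_{C^2(\mathbb B)}\int e^{3\Lambda|s|-s^2/(2N)}ds\le C\|g\|_{C^2(\mathbb B)}e^{5\Lambda^2N}.\tag{10}
$$

Fix an open interval $I'$ with rational endpoints, a rational $\eta'>0$, and an integer $m$ such that

$$
m\eta'>(3n+1)(5\Lambda^2+\eta').\tag{11}
$$

Let $p\in Y_\infty$ not be of closed type. By Lemma 4.6, there are $\psi_1,\dots,\psi_m\in C_c^\infty(I';\mathbb C)$ with $\|\psi_i\|_{L^1}\le1$, and sensors $g_1,\dots,g_m$, such that $(\operatorname{Re}\ell_{\infty,p}(\psi_i,g_j))_{i,j}$ is the identity matrix. By (8), $p$ has a compact neighborhood $\mathcal N$ in $P$ such that

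$$
Q_{N,p'}=\big(\operatorname{Re}\ell_{N,p'}(\psi_i,g_j)\big)_{i,j}
$$

satisfies $|Q_{N,p'}^{-1}|\le2$ for all large $N$ and all $p'\in\mathcal N\cap Y_N$. Define the closed sets

$$
E_N=\Big\{g:\ \max_i|\ell_{N,p'}(\psi_i,g)|\le e^{-\eta'N}\ \text{ for some }p'\in\mathcal N\cap Y_N\Big\}.
$$

We claim that $\limsup_NE_N$ is shy. Fix any $g$, and let $g_\beta=g+\sum_j\beta_jg_j$, with $\beta$ in a bounded ball of $\mathbb R^m$. The set $\mathcal N\cap Y_N\subset\mathbb R^{3n+1}$ contains a net of mesh $e^{-(5\Lambda^2+\eta')N}$ with at most $Ce^{(3n+1)(5\Lambda^2+\eta')N}$ points.

If $g_\beta\in E_N$, then (10) gives a point $p'$ of the net with

$$
\big|Q_{N,p'}\beta+\big(\operatorname{Re}\ell_{N,p'}(\psi_i,g)\big)_i\big|\le Ce^{-\eta'N}.
$$

For each $p'$, this confines $\beta$ to a set of measure at most $Ce^{-m\eta'N}$. By (11), the total measure is summable in $N$. The Borel–Cantelli lemma proves the claim.

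The interiors of countably many of the sets $\mathcal N$ cover the points of $Y_\infty$ that are not of closed type. Remove the corresponding shy sets from $\mathcal G_0$, for every $I'$ and $\eta'$. The remaining set $\mathcal G$ is prevalent.

Now take $g,I,\Omega,O,\eta$ as in the statement. Each $p\in Y_\infty$ has a neighborhood with the following property: for all large $N$ and every $p'\in Y_N$ in that neighborhood, some $\psi\in C_c^\infty(O;\mathbb C)$ with $\|\psi\|_{L^1}\le1$ satisfies

$$
|\ell_{N,p'}(\psi,g)|>e^{-\eta N}.
$$

For $p$ of closed type, this follows from Lemma 4.5 and (8). For the other points, it follows from the construction with $I'\subset I$ and $\eta'\le\eta$. Finitely many such neighborhoods cover $Y_\infty$, and hence cover $Y_N$ for large $N$. The last inequality implies (9). ∎

**Proof of Proposition 4.3.** Fix $g\in\mathcal G$ and $\omega\in(\pi\nu,\pi\rho)$, and write $u_z=u^g_z$. Constants below do not depend on $N$, $z$ or $t$. Statements "for large $N$" are uniform in $z$ and $t$.

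*Step 1: the kernel.* Choose $0<\varepsilon\le(\omega-\pi\nu)/3$ so small that $\vartheta:=4\Lambda\sqrt\varepsilon<1$ and

$$
\rho_1:=\frac{(1+2\sqrt\varepsilon)\big(\omega/\pi+4\Lambda^2\sqrt\varepsilon\big)+\Lambda\sqrt\varepsilon}{1-\vartheta+\vartheta\log\vartheta}<\rho .\tag{12}
$$

This is possible because $\rho_1\to\omega/\pi$ as $\varepsilon\to0$.

Apply Lemma 4.5 to $I=(\omega-\varepsilon^2,\omega+\varepsilon^2)$, and put $\Xi=\Omega\cup\{\pm\omega\}$. For $\xi\in\Xi$, let

$$
a_\xi=\min\big\{\varepsilon,\ \tfrac13\operatorname{dist}(\xi,\Xi\setminus\{\xi\})\big\},\qquad
O=\bigcup_{\xi\in\Xi}(\xi-\varepsilon a_\xi,\ \xi+\varepsilon a_\xi).
$$

Since $\Omega\subset[-\pi\nu,\pi\nu]$, we have $a_\omega=\varepsilon$. Hence $O\supset I\cup\Omega$. Put $\kappa=\varepsilon(1-\varepsilon)/2$ and $\eta=\kappa\min_\xi a_\xi^2$.

Write $G_{N,\xi}(s)=e^{-s^2/(2N)+i\xi s}$. For a large integer $N$, to be fixed at the end, define

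$$
k_0=\sum_{\xi\in\Xi}G_{(1-\varepsilon)N,\,\xi},\qquad V_z=k_0*u_z .
$$

The kernel $k_0$ is real because $\Xi=-\Xi$, and $V_z$ is entire.

*Step 2: upper bounds.* For real $N\ge1$, define the envelope

$$
M_N(t)=\max_sW_z(t-s)e^{-s^2/(2N)} .
$$

It is nondecreasing in $N$, and $\log M_N$ is $\Lambda$-Lipschitz by (6). For $|s|\ge4\Lambda N$, the maximized expression is at most $M_N(t)e^{-\Lambda|s|}$. Hence

$$
\int|u_z(t-s)|e^{-s^2/(2N)}ds\le CNM_N(t).\tag{13}
$$

Let $M=M_{(1-\varepsilon)N}\le M_N$. For real $t$ and $s$,

$$
|G_{N,\xi}(t+is)|=e^{-t^2/(2N)}e^{s^2/(2N)-\xi s}.
$$

Since $1-\varepsilon\ge1/2$ and $\Xi\subset[-\omega,\omega]$, it follows that

$$
|V_z(t+is)|\le CNM(t)\,e^{\omega|s|+s^2/N}.\tag{14}
$$

*Step 3: a lower bound before filtering.* Let $t\ge\Lambda N$, and let $r$ maximize $W_z(r)e^{-(t-r)^2/(2N)}$. Then

$$
\lambda:=(r-t)/N=(\log W_z)'(r)\in[-\Lambda,\Lambda].
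$$

So $r\ge0$, and $z_r:=(\phi_rx,\phi_rx',d_z(r)/W_z(r))$ belongs to $Z$. We have

$$
W_z(r+s)=W_z(r)W_{z_r}(s),\qquad u_z(r+s)=W_z(r)u_{z_r}(s).
$$

Thus maximality of $r$ says precisely that $p=(z_r,\lambda)\in Y_N$. A change of variables gives

$$
|(u_z*G_{N,\xi})(t)|=M_N(t)\,|\mathcal FU^g_{N,p}(\xi)|.
$$

By Lemma 4.7, for large $N$ there is $\bar\xi\in O$ such that

$$
|(u_z*G_{N,\bar\xi})(t)|\ge e^{-\eta N}M_N(t).\tag{15}
$$

*Step 4: a lower bound after filtering.* We must exclude cancellation among the terms of $k_0$. A second Gaussian isolates one of them. Taking Fourier transforms and completing the square gives

$$
G_{(1-\varepsilon)N,\,\xi}*G_{\varepsilon N,\,\xi'}
=\sqrt{4\pi\kappa N}\;e^{-\kappa N(\xi-\xi')^2}\,G_{N,\,(1-\varepsilon)\xi+\varepsilon\xi'}.\tag{16}
$$

Choose $\xi_0\in\Xi$ with $|\bar\xi-\xi_0|<\varepsilon a$, where $a=a_{\xi_0}$, and put $\xi'=\xi_0+(\bar\xi-\xi_0)/\varepsilon$. Then

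$$
(1-\varepsilon)\xi_0+\varepsilon\xi'=\bar\xi,\qquad|\xi_0-\xi'|<a,\qquad|\xi-\xi'|\ge2a\quad(\xi\in\Xi\setminus\{\xi_0\}).
$$

Use (15) for the term $\xi_0$ and (13) for the others. Since $\eta\le\kappa a^2$ and $2\kappa a^2\le\varepsilon^3$, we obtain, for large $N$,

$$
|(V_z*G_{\varepsilon N,\xi'})(t)|
\ge\sqrt{4\pi\kappa N}\,M_N(t)\big(e^{-2\kappa a^2N}-CNe^{-4\kappa a^2N}\big)
\ge e^{-\varepsilon^3N}M(t).
$$

Put $d=4\Lambda\varepsilon N$. By (14), $|V_z(t-s)|\le CNM(t)e^{\Lambda|s|}$. So the range $|s|\ge d$ contributes at most $CNM(t)e^{-4\varepsilon N}$ to this convolution. Since $\varepsilon^3<\varepsilon$, for large $N$ there is a real $t'$ such that

$$
|t'-t|\le d,\qquad|V_z(t')|\ge e^{-\varepsilon N}M(t).\tag{17}
$$

In particular, $V_z\not\equiv0$.

*Step 5: counting zeros.* Put $R=\sqrt\varepsilon N$ and $H_0=(\Lambda+1)N$. Let $s_1,\dots,s_m$ be the zeros of $V_z$ in $[H_0,H_0+N]$, repeated according to multiplicity.

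For $t\ge\Lambda N$, apply Jensen's formula on the disc with center $t'$ and radius $R$. By (14) and (17),

$$
\sum_{j=1}^m\log^+\frac R{|s_j-t|+d}
\le\frac{2\omega R}\pi+7\Lambda^2\varepsilon N+\frac1{2\pi}\int_0^{2\pi}\log\frac{M(t+R\cos\theta)}{M(t)}\,d\theta .\tag{18}
$$

Here we used $\Lambda d+R^2/N+\varepsilon N+\log(CN)\le7\Lambda^2\varepsilon N$ for large $N$.

The point $t'$ no longer appears in (18), and we integrate over $t\in[H_0-R,H_0+N+R]$. Since $d/R=\vartheta$, each term on the left contributes

$$
2\int_d^R\log(R/s)\,ds=2R(1-\vartheta+\vartheta\log\vartheta).
$$

For the last term, note that any $\Lambda$-Lipschitz function $\varphi$ satisfies, for $s\ge0$,

$$
\int_{t_1}^{t_2}\big[\varphi(t+s)+\varphi(t-s)-2\varphi(t)\big]dt
=\int_0^s\big[\varphi(t+r)-\varphi(t-r)\big]_{t=t_1}^{t=t_2}\,dr\le2\Lambda s^2 .
$$

Pairing $\theta$ with $\theta+\pi$, we see that the last term of (18) contributes at most $\Lambda R^2$. Hence

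$$
2Rm(1-\vartheta+\vartheta\log\vartheta)\le(N+2R)\Big(\frac{2\omega R}\pi+7\Lambda^2\varepsilon N\Big)+\Lambda R^2 .
$$

By (12), $m\le\rho_1N$. Fix a large $N$ and take $K=\lfloor\rho_1N\rfloor+1$. ∎

**Proof of Proposition 4.4.** Put $a=\max\{\alpha,\Lambda+1\}$. On kernels of class $C^{K-1}$ we use the norm

$$
\|k\|=\sum_{j<K}\sup_se^{a|s|}|k^{(j)}(s)|.
$$

By (6), for every compact interval $\mathcal I$,

$$
\sup_{z\in Z}\|k*u_z^g\|_{C^{K-1}(\mathcal I)}\le C_{\mathcal I}\|k\|.\tag{19}
$$

Let $[t_1,\dots,t_j]$ denote the divided difference, with repeated nodes allowed, and define

$$
\Delta(k,\mathcal I)=\min_{z\in Z,\ t_1,\dots,t_K\in\mathcal I}\ \max_{1\le j\le K}\big|[t_1,\dots,t_j](k*u^g_z)\big| .
$$

A divided difference of order $j-1$ is an integral of the $(j-1)$-th derivative over a simplex. So the expression is continuous in $z$ and the nodes, and the minimum exists. By (19), $\Delta$ is continuous in $k$.

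If all $K$ divided differences vanish, the function has $K$ zeros counted with multiplicity. Proposition 4.3 therefore gives $\Delta(k_0,[H_0,H_0+N])>0$.

Multiplying $k_0$ by a sufficiently wide smooth cutoff changes it arbitrarily little in norm. Translating the resulting kernel and the interval by the same amount does not change $\Delta$. We obtain $k_1\in C_c^\infty(0,\infty)$ and $\mathcal I=[H,H+N]$ with $\Delta(k_1,\mathcal I)>0$.

In the variable $r=e^{-as}$, write $k_1(s)=r(1-r)^KQ_1(r)$ with $Q_1\in C_c^\infty(0,1)$. For a real polynomial $Q$, define

$$
k(s)=r(1-r)^KQ(r)\quad(s\ge0),\qquad k(s)=0\quad(s<0).
$$

Then $k\in C^{K-1}$. Since $d/ds=-ar\,d/dr$, we have $\|k-k_1\|\le C\|Q-Q_1\|_{C^{K-1}[0,1]}$. By Weierstrass' theorem, $Q$ can be chosen so that $\Delta(k,\mathcal I)>0$.

For $s\ge0$ we have $k(s)=\sum_{j=1}^{l}c_je^{-jas}=c^\top e^{As}b$, where $A=-a\operatorname{diag}(1,\dots,l)$ and $b=(1,\dots,1)^\top$. Set

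$$
\Psi(x)=\int_0^\infty e^{As}b\,g(\phi_{-s}x)\,ds .
$$

This map is $C^1$ because $a>\Lambda$. The identity $\Psi(\phi_tx)=\int_{-\infty}^te^{A(t-s)}b\,g(\phi_sx)\,ds$ gives $D\Psi\,f=A\Psi+bg$, and also

$$
c^\top\Psi(\phi_tx')-c^\top\Psi(\phi_tx)=|x'-x|\,(k*u^g_z)(t).
$$

For nodes that are $\delta$-separated, the explicit formula for divided differences yields

$$
0<\Delta(k,\mathcal I)\le K\delta^{1-K}\max_j|(k*u^g_z)(t_j)|.
$$

This proves (7). ∎

**Proof of Theorem 4.2.** a) Let $x_*$ be the periodic solution. Since $A$ is Hurwitz, the filter has a corresponding $T$-periodic solution $\zeta_*$. The continuous function

$$
D(t)=c^\top\zeta_*(t+T/2)-c^\top\zeta_*(t)\tag{20}
$$

satisfies $D(t+T/2)=-D(t)$. It therefore vanishes on a sequence $\gamma=\{t_1+kT/2\}_{k\ge0}$ with $t_1>0$.

The solution $(x_*,\zeta_*)$ and its translate by $T/2$ produce the same samples. From the same $\hat x(0)$, they thus produce the same estimate. But $\min_t|x_*(t+T/2)-x_*(t)|>0$, so the two errors cannot both tend to zero.

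b) Let $x_e$ be the equilibrium, and let $Df(x_e)v=\mu v$ with $\mu=\sigma+i\omega$ and $v\ne0$. The equation

$$
\dot\zeta=A\zeta+bDg(x_e)v\,e^{\mu t}
$$

has a solution $e^{\mu t}Q(t)$ with $Q$ a vector polynomial.

The function $\operatorname{Re}(e^{\mu t}c^\top Q(t))$ vanishes on a separated sequence $\gamma\in\underline{\mathcal S}(\omega/\pi)$. This is trivial if $c^\top Q=0$. Otherwise the derivative of $\arg c^\top Q(t)$ tends to zero, so the spacing of consecutive zeros tends to $\pi/\omega$.

Suppose that (4) holds over $\{\gamma\}$. For the solution with $x(0)=\hat x(0)=x_e$, $\zeta(0)=\Psi(x_e)$ and $w=0$, it gives $\hat x\equiv x_e$. For small $\varepsilon>0$, consider also the solution with $w_0=w_1=0$ and

$$
x(0)=x_e+\varepsilon\operatorname{Re}v,\qquad\zeta(0)=\Psi(x_e)+\varepsilon\operatorname{Re}Q(0),\qquad\hat x(0)=x_e .
$$

It remains in $X$ and has $h^o(0)=O(\varepsilon)$. On a fixed interval $[0,t]$, linearization shows that its noise-free samples differ from those of the first solution by $o(\varepsilon)$. Choose $w_2=o(\varepsilon)$ to cancel the difference. Then $\hat x(t)=x_e$ again.

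Divide (4) by $\varepsilon$ and let $\varepsilon\to0$. We obtain $|\operatorname{Re}(e^{\mu t}v)|\le Ce^{-\alpha t}$, with $C$ independent of $t$. Since $\mu$ is not real, $\operatorname{Re}v\ne0$. Taking $t=2\pi k/\omega$ with $k\to\infty$ gives $\alpha\le-\sigma$. ∎

## 5. Examples

### 5.1. A relaxation oscillator

Consider the van der Pol system

$$
\dot x_1=x_2,\qquad\dot x_2=\mu(1-x_1^2)x_2-x_1,\qquad\mu\ge2 .
$$

Its closed orbits are the origin and one hyperbolic limit cycle, of period $T(\mu)$. Let $X$ be a compact forward invariant set containing the cycle and the region it encloses.

The Jacobian at the origin is a companion matrix with real eigenvalues. Hence Assumption 2.1 holds and $\nu=2/T(\mu)$. The classical asymptotics $T(\mu)\sim(3-2\ln2)\mu$ show that $\nu\to0$ as $\mu\to\infty$. Meanwhile the largest eigenvalue at the origin tends to infinity. So the required impulse frequency can tend to zero while the instability of the flow grows without bound.

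### 5.2. A chaotic plant

Let $X$ be a small compact trapping neighborhood of the Lorenz attractor, at the classical parameters. Its only equilibrium is the origin, which has three distinct real eigenvalues. The attractor is singular hyperbolic (Tucker, 2002), so its periodic orbits are hyperbolic saddles, each with three distinct multipliers.

Thus Assumption 2.1 holds and $\nu=2/T_{\min}$. The numerically computed value $T_{\min}\approx1.559$ (Viswanath, 2003) gives $\nu\approx1.28$.

### 5.3. The roles of the filter and of separation

Suppose that $X$ contains a periodic solution $x_*$ of period $T$. Then neither the filter nor the separation can be removed from Theorem 4.1.

First, let $j$ be odd, and consider the nonempty open set of sensors satisfying $|g(x_*(t))-\cos(2\pi jt/T)|<1$ for all $t$. For each of them, $g(x_*(t+T/2))-g(x_*(t))$ has at least $2j$ zeros per period. Unfiltered samples therefore fail to distinguish two solutions along a separated sequence of frequency $2j/T$. Since $j$ is arbitrary, no finite frequency serves almost every unfiltered sensor.

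Second, take any filter and observer, and any $j\in\mathbb N$. Replace the $k$-th impulse in the proof of Theorem 4.2a) by a cluster of $j$ impulses whose width tends to zero as $k\to\infty$. The resulting sequence $\gamma$ belongs to $\underline{\mathcal S}(2j/T)$, and the function (20) tends to zero along it. Cancel the difference of the samples by measurement noise. If (4) held over $\{\gamma\}$, letting $t\to\infty$ would give

$$
0<\min_t|x_*(t+T/2)-x_*(t)|\le C\sup_{\tau\in\gamma,\ \tau>t_0}|D(\tau)|
$$

for every $t_0$. This is impossible, so without separation no finite frequency suffices.

## 6. Conclusions

For smooth time-invariant plants on compact sets satisfying Assumption 2.1, and for almost every scalar sensor, we have found the exact impulse frequency above which a linear filter and an impulsive observer achieve exponential ISS with any prescribed rate. It equals $\max\{2/T_{\min},\omega_{\max}/\pi\}$, and it applies to all separated classes with eventually uniformly lower bounded impulse frequency. We have not obtained quantitative bounds on the filter order and the gains, nor treated plants with continuous families of periodic orbits.
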